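# Separating Algorithm-dependent Rademacher Complexity from Mutual Information and Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Sachs et al. (2023) proposed algorithm-dependent Rademacher complexity (ARC) as an alternative to information-theoretic generalization bounds. They asked how it compares with conditional mutual information, and left its relation to differential privacy open. We determine how much worse it can be. (i) We construct a distribution-free learning problem that is solved at rate $r=\sqrt{k/n}$ by a private algorithm whose output has entropy at most $k$, where $k$ can be as small as $O(\log n)$. Yet every algorithm with this accuracy has ARC $\Omega(1)$. (ii) On such problems, the best excess risk that ARC certifies for any algorithm can be as large as $r^{4/7}$, or $r^{4/5}$ if the privacy is pure. (iii) Both rates are optimal up to constants: ARC attains them on every bounded-loss problem with the corresponding learning guarantee, without any convexity or continuity assumption.

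## 1 Introduction

A generalization bound controls the difference between the risk $R(\hat\theta)$ and the empirical risk $\hat R(\hat\theta,S)$ of an algorithm's output. Added to the optimization error, it certifies a bound on the excess risk. We can therefore compare two frameworks by fixing a learning problem and letting each choose the algorithm for which it gives the best certificate.

For losses in $[0,1]$, the information-theoretic framework of Russo and Zou (2016) and Xu and Raginsky (2017) gives
$$
\mathbb E[R(\hat\theta)-\hat R(\hat\theta,S)]\le\sqrt{\frac{I(\hat\theta;S)}{2n}}.\tag{1}
$$
Steinke and Zakynthinou (2020) proved a similar bound with the smaller conditional mutual information (CMI). Haghifam et al. (2023) showed that these bounds cannot certify the minimax rate of gradient descent in stochastic convex optimization. Livni (2023) and Attias et al. (2024) then proved information lower bounds for all accurate algorithms.

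Sachs et al. (2023) instead measure the Rademacher complexity of the set $\hat\Theta^n$ of outputs obtainable by mixing two independent samples. Their key lemma states that
$$
\mathbb E[R(\hat\theta)-\hat R(\hat\theta,S)]\le 2\,\mathbb E\,\mathrm{Rad}(\hat\Theta^n,S_+).\tag{2}
$$
From it they derive fractal dimension bounds with no information term, and recover the CMI guarantees for compression schemes and VC classes. Their conclusion asks for a general comparison with CMI, and a footnote raises the case of private algorithms.

One direction of the comparison follows from existing work. For linear losses on a Euclidean ball, every algorithm has ARC $O(n^{-1/2})$, whereas accuracy $a$ with high probability requires CMI $\Omega(a^{-2})$ in high dimension (Attias et al., 2024). Attias et al. also propose separating the two measures as a research direction.

In the other direction, the closest work is that of Nagarajan and Kolter (2019), who show that uniform convergence over the outputs of particular algorithms can fail. Such examples leave open the possibility of switching algorithms. On the positive side, learnability implies approximate sample compression (David et al., 2016). Running a learner on a subsample and counting its outputs shows that ARC certifies $O(\sqrt r)$ on any problem learnable at rate $r=\sqrt{k/n}$. We know of no better published guarantee for general problems.

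**Contributions.**

- In Section 3 we construct problems on which (1) certifies the rate $r$ under every distribution, while every equally accurate algorithm has ARC $\Omega(1)$ under some distribution. Theorem 2 gives a lower bound at each accuracy.
- In Section 4 we show that no problem is substantially worse. Theorem 6 matches the lower bound up to the fourth root of a logarithm at every accuracy, and up to constants at the accuracy that gives the best certificate.
- As a by-product, ARC is polynomially stronger than the complexity of Foster et al. (2019) that it refines, even after optimizing over algorithms (Remark 11).

The resulting worst cases over learning problems are as follows.

| The rate $r$ is attained by | Least ARC at optimization error $r$ | Best ARC certificate |
|---|---|---|
| arbitrary learners | $\Theta(1)$ | $\Theta(r^{4/7})$ |
| approximately private learners with $I(\hat\theta;S)\le k$ | $\Theta(1)$ | $\Theta(r^{4/7})$ |
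| purely private learners | $\tilde\Theta(r^{3/4})$ | $\Theta(r^{4/5})$ |

The longer proofs are in the appendix.

## 2 Preliminaries

**Setting.** A problem consists of a parameter set $\Theta$, an example space $\mathcal Z$ and a loss $\ell:\Theta\times\mathcal Z\to[0,1]$. For $S=(Z_1,\dots,Z_n)\sim\mathcal D^n$, write $R(\theta)=\mathbb E\,\ell(\theta,Z_1)$ and $\hat R(\theta,S)=\frac1n\sum_i\ell(\theta,Z_i)$. An algorithm returns $\hat\theta=\mathcal A(S,\xi)$, where $\xi$ is an independent seed. Its excess risk and optimization error are
$$
\mathrm{exc}(\mathcal A)=\sup_{\mathcal D}\mathbb E\big[R(\hat\theta)-\inf_\theta R(\theta)\big],\qquad
\mathrm{opt}(\mathcal A)=\sup_{\mathcal D}\mathbb E\big[\hat R(\hat\theta,S)-\inf_\theta\hat R(\theta,S)\big].
$$
We assume that $n\ge3$ and that these infima are measurable. The letters $c,C$ denote positive universal constants that may change between occurrences.

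**Rademacher complexity.** Let $S_-$ and $S_+$ be independent samples, and call $(Z_i^-,Z_i^+)$ the $i$th *row*. For $\sigma\in\{-,+\}^n$ let $S_\sigma=(Z_i^{\sigma_i})_{i\le n}$. With independent uniform signs $\zeta_i$, define
$$
\hat\Theta^n=\{\mathcal A(S_\sigma,\xi):\sigma\in\{-,+\}^n\},\qquad
\mathrm{Rad}(F,S_+)=\frac1n\mathbb E_\zeta\max_{\theta\in F}\sum_i\zeta_i\ell(\theta,Z_i^+).
$$
Put $\mathrm{arc}(\mathcal A)=\sup_{\mathcal D}\mathbb E\,\mathrm{Rad}(\hat\Theta^n,S_+)$. By (2), $\mathrm{exc}\le\mathrm{opt}+2\,\mathrm{arc}$. The best ARC certificate for a problem is thus
$$
\mathrm{cert}_n=\inf_{\mathcal A}\{\mathrm{opt}(\mathcal A)+2\,\mathrm{arc}(\mathcal A)\}.
$$

We use two standard facts about vectors $h_1,\dots,h_N\in[-1,1]^n$. Massart's lemma states that $\mathbb E\max_l\langle\zeta,h_l\rangle\le\max_l\|h_l\|_2\sqrt{2\log N}$. Sudakov minoration for Bernoulli processes (Talagrand, 2014, Chapter 5) states that if all pairwise Euclidean distances are at least $D$, then
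$$
\mathbb E\max_l\langle\zeta,h_l\rangle\ge c\min\{D\sqrt{\log N},\,D^2\}.\tag{3}
$$

**Information and privacy.** Both $I(\hat\theta;S)$ and the CMI are at most the entropy of $\hat\theta$. An algorithm is $(\varepsilon,\delta)$-private if its output laws $P,P'$ on any two samples differing in one example satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$. The privacy is *pure* if $\delta=0$.

**Definition 1.** A problem belongs to $\mathcal P_2(k)$ if, for every $m\ge1$, some algorithm $\mathcal B_m$ on $m$ examples has $\mathrm{exc}(\mathcal B_m)\le\sqrt{k/m}$. It belongs to $\mathcal P_1(k)$ if each $\mathcal B_m$ can also be chosen $(\sqrt{k/m},0)$-private.

The privacy level $\varepsilon=\sqrt{k/m}$ is the one at which the usual $O(\varepsilon)$ generalization bound for private algorithms matches the excess risk.

## 3 A Lower Bound on Algorithm-dependent Rademacher Complexity

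**Theorem 2.** *There are universal constants $c,C$ with the following property. Let $s\in\{1,2\}$, $k\ge C\log n$ and $r=\sqrt{k/n}\le a\le c$, and put $\kappa=r^2/a^s$. There is a problem in $\mathcal P_s(k)$, with finite $\Theta$ and $\mathcal Z$, such that:*

1. *For every $m\ge1$, some algorithm $\mathcal B_m$ has excess risk and optimization error at most $\sqrt{k/m}$, and output entropy at most $k$ under every distribution. It is $(\sqrt{k/m},\delta)$-private, with $\delta=0$ if $s=1$ and $\delta=e^{-c\sqrt{km}}$ if $s=2$.*
2. *Every algorithm $\mathcal A$ on $n$ examples with $\min\{\mathrm{exc}(\mathcal A),\mathrm{opt}(\mathcal A)\}\le a$ satisfies*
$$
\mathrm{arc}(\mathcal A)\ge c\sqrt\kappa\,(a+\kappa)^{1/4}.
$$

The problem has two kinds of parameters: *codewords* and *tests*. Under any one distribution, only a bounded number of codewords can compete with the tests, so a learner needs little information. Choosing $\sigma$, however, lets us imitate exponentially many distributions, each of which forces a different codeword into $\hat\Theta^n$. Independent penalty bits then keep these codewords far apart in loss. Penalties of this kind go back to Shalev-Shwartz et al. (2010) and Feldman (2016).

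**Construction.** Let $d,M$ be positive integers with $d\mid M$ and $d\ge\log M$. Set
$$
\alpha=\frac1{80}\sqrt{\frac dM},\qquad
K=2^{-17}\cdot\begin{cases}\sqrt{dM}&s=1,\\ M&s=2,\end{cases}
$$
and assume $K\ge1$. By Hoeffding's inequality and a union bound, there is a code $V\subset\{\pm1\}^M$ of size $\lceil e^K\rceil$ with $|\langle v,v'\rangle|\le M/128$ for $v\ne v'$.

Take a family of at most $(2M)^4$ vectors in $\{\pm1\}^M$ whose uniformly random member has unbiased, four-wise independent coordinates. Polynomials of degree at most three over a field of characteristic two give such a family. Split $[M]$ into $d$ equal blocks. A test $t:[M]\to[-2,2]$ is obtained by taking a member of the family, reversing its sign on any set of blocks, and subtracting its average. The set $\mathcal T$ of tests has $\log|\mathcal T|\le Cd$.

Let $\Theta=\mathcal T\sqcup V$ and $\mathcal Z=[M]\times\{\pm1\}\times\{0,1\}^V$. For $z=(x,y,b)$, define the *gain* $g\in[-2,2]$ and the loss by
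$$
g(t,z)=t(x),\qquad g(v,z)=\alpha\big(yv_x-\tfrac14\big)-b_v,\qquad \ell=\frac{2-g}4.
$$

For a distribution $Q$, let $G_Q(\theta)=\mathbb E_Q\,g(\theta,Z)$. Let $U(Q)$ be the $\ell_1$ distance from its $x$-marginal to the uniform distribution. Define the *defect* of a parameter by $\varphi_Q(t)=0$ for tests, and
$$
\varphi_Q(v)=\big(\tfrac14-\mathbb E_Q[yv_x]\big)_++\big(U(Q)-\tfrac1{40}\big)_+ .
$$

**Lemma 3.** *For every distribution $Q$:*

- *(a) $\max_tG_Q(t)\ge40\alpha\,U(Q)\ge0$;*
- *(b) every maximizer of $G_Q$ has defect zero;*
- *(c) at most $128$ codewords have defect at most $1/10$.*

*Proof.* (a) Let $q$ be the $x$-marginal minus the uniform distribution, and let $f$ be a random member of the four-wise independent family. For a block $B$, the sum $X=\sum_{x\in B}f_xq_x$ satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. Hölder's inequality gives
$$
\mathbb E|X|\ge\|q_B\|_2/\sqrt3\ge\sqrt{d/(3M)}\,\|q_B\|_1\ge40\alpha\|q_B\|_1.
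$$
Sum over the blocks, then choose the best $f$ and the best block signs.

(b) If a codeword $v$ is a maximizer, then $40\alpha U(Q)\le G_Q(v)\le\alpha(\mathbb E_Q[yv_x]-\frac14)\le\alpha$. Hence both terms of its defect vanish.

(c) Let $\nu_x=\mathbb E_Q[y\mid x]$, with $\nu_x=0$ if $x$ has probability zero. A codeword with defect at most $1/10$ satisfies
$$
\langle\nu,v\rangle/M\ge\mathbb E_Q[yv_x]-U(Q)\ge\tfrac14-\tfrac1{40}-\tfrac1{10}=\tfrac18.
$$
As in the Johnson bound, summing over $N$ such codewords and applying Cauchy–Schwarz gives $N^2/64\le N+N^2/128$. Thus $N\le128$. ∎

The two halves of Theorem 2 rest on the following propositions, proved in Appendix A.

**Proposition 4.** *For every $m$, this problem has a learner with excess risk and optimization error at most $C\sqrt{d/m}$, and output entropy at most $Cd$ under every distribution. It is $(16\sqrt{d/m},\delta)$-private, with $\delta=0$ if $s=1$ and $\delta=e^{-\sqrt{dm}/160}$ if $s=2$.*

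**Proposition 5.** *There is a universal $C_0$ such that, if $K\ge C_0$ and $n\ge C_0M$, every algorithm with $\min\{\mathrm{exc},\mathrm{opt}\}\le\alpha/1000$ has*
$$
\mathrm{arc}(\mathcal A)\ge c\sqrt{K/n}\,(\alpha+K/n)^{1/4}.
$$

*Proof of Theorem 2.* Take $d=\lfloor k/C_1\rfloor$, with $C_1$ large enough that Proposition 4 implies part 1. Take $M=d\lfloor(C_2a)^{-2}\rfloor$, with $C_2=\max\{80000,\sqrt{C_0}\}$. Then $\alpha\ge1000a$ and $M\le n/C_0$. For suitable constants in the theorem we also have $M\ge d\ge\log M$, $K\ge C_0$ and $K\ge ck/a^s$. Proposition 5 now gives part 2. ∎

### 3.1 Consequences

**Mutual information.** Take $s=2$, $k=C\log n$ and $a=r$. Inequality (1) certifies excess risk $O(\sqrt{\log(n)/n})$ for $\mathcal B_n$, and so does CMI. Every algorithm with excess risk at most $r$, including every minimax algorithm, has ARC bounded below by a universal constant. The covering and finite Minkowski dimension bounds of Sachs et al. are upper bounds on ARC, so they inherit this lower bound.

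**Randomized algorithms.** ARC depends on how the seed couples runs on different samples. The proof of Proposition 5 uses only the output law on each individual sample. No choice of coupling avoids the lower bound.

## 4 Optimality: Controlling ARC on General Learning Problems

**Theorem 6.** *Let $s\in\{1,2\}$, $k\ge\log n$ and $r=\sqrt{k/n}\le a\le1$, and put $\kappa=r^2/a^s$. Every problem in $\mathcal P_s(k)$ has an algorithm on $n$ examples with*
$$
\mathrm{opt}(\mathcal A)\le a,\qquad
\mathrm{arc}(\mathcal A)\le C\sqrt\kappa\,\big(a+\kappa\log(2+1/\kappa)\big)^{1/4}.
$$

Counting outputs gives only $C\sqrt\kappa$. To gain the second factor, we show that an accurate output is close in loss to a mixture of coarser outputs. For convex losses, Carmon et al. (2024) obtain a small residual by subtracting a tangent plane. Here we obtain one from learnability alone, by reweighting the sample.

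### 4.1 Lists of approximate minimizers

For $w\in[\frac12,\frac32]^n$, call $\theta$ *$(\Delta,w)$-optimal on $S$* if it minimizes $\frac1n\sum_iw_i\ell(\cdot,Z_i)$ to within $\Delta$. The next lemma uses subsampling for $s=2$. For $s=1$ it uses the probabilistic representations of Beimel et al. (2013).

**Lemma 7.** *Under the assumptions of Theorem 6, for each $\Delta\in(0,1]$ there is a random, data-independent list of at most $\exp(Ck/\Delta^s)$ maps $\mathcal Z^n\to\Theta$. Each map reads a fixed set of at most $Ck/\Delta^s$ coordinates. For each $S$, with probability at least $1-4^{-n}$, the outputs of the list include a $(\Delta,w)$-optimal parameter for every $w\in[\frac12,\frac32]^n$.*

*Proof.* Let $m=\lceil36k/\Delta^2\rceil$, and fix $S$ and $w$. Run $\mathcal B_m$ on $m$ examples of $S$, drawn independently with probabilities proportional to $w$. By Markov's inequality, the output is $(\Delta/2,w)$-optimal with probability at least $1/2$.

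For $s=2$, form a map by fixing $m$ independent uniform indices and a seed for $\mathcal B_m$. Since $w_i/\sum_lw_l\le3/n$, this map succeeds with probability at least $3^{-m}/2$. For $s=1$, form a constant map by running $\mathcal B_m$ on a fixed dummy sample. Applying privacy $m$ times shows that it succeeds with probability at least $e^{-\sqrt{km}}/2$. Both probabilities are at least $\exp(-Ck/\Delta^s)$.

The cube of weights has a $(\Delta/2)$-net in $\ell_\infty$ of size at most $(2/\Delta)^n$, and success at every net point implies the conclusion. It therefore suffices to draw $\lceil\exp(Ck/\Delta^s)\,n\log(8/\Delta)\rceil$ independent maps. The stated size bound follows from $k\ge\log n$. ∎

### 4.2 Approximation by coarser minimizers

From now on we identify a parameter $\theta$ with the function $\ell(\theta,\cdot)$. Convex hulls are taken among these functions.

**Lemma 8.** *Let $h$ be $(\Delta,w)$-optimal on $S$, and let $\tau>0$. Suppose that a finite set $F\subset\Theta$ contains a $(\Delta',w+\tau u)$-optimal parameter for every $u\in[-1,1]^n$. Then some $\bar h\in\mathrm{conv}\,F$ satisfies*
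$$
\frac1n\sum_i|h(Z_i)-\bar h(Z_i)|\le\frac{\Delta+\Delta'}\tau.
$$

*Proof.* View functions as vectors of values on $S$. Given $u$, let $h'\in F$ be the corresponding parameter. Then $\langle w,h-h'\rangle\le n\Delta$ and $\langle w+\tau u,h'-h\rangle\le n\Delta'$. Adding these gives
$$
\max_{u\in[-1,1]^n}\ \min_{\bar h\in\mathrm{conv}F}\langle u,\bar h-h\rangle\le\frac{n(\Delta+\Delta')}\tau.
$$
Exchange the maximum and minimum by the minimax theorem. ∎

Applied to $S_\sigma$, this controls the residual $h-\bar h$ at one entry of each row, whereas we need control on $S_+$. A set of probability $\pi$ contains both entries of about $\pi^2n$ rows, so the transfer costs a square root. The next lemma, proved in Appendix B, makes this uniform over a convex hull.

**Lemma 9.** *Let $K\ge1$ and $N\le e^K$. Suppose that each of the parameters $h_1,\dots,h_N$ is determined by its own fixed set of at most $K$ rows. With probability at least $1-e^{-K}$, every $f\in\mathrm{conv}\{h_l-h_{l'}:l,l'\le N\}$ satisfies*
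$$
\frac1n\sum_if(Z_i^+)^2\le C\bigg(\frac1n\sum_i\min\{|f(Z_i^-)|,|f(Z_i^+)|\}+\frac Kn\log\Big(2+\frac nK\Big)\bigg)^{1/2}.
$$

*Proof of Theorem 6.* Let $\Delta_j=2^{j-1}a$ for $0\le j\le J$, where $J$ is the last index with $\Delta_J\le1$. Draw a list from Lemma 7 for each $\Delta_j$. The algorithm returns the output of list $0$ with the least empirical risk, so $\mathrm{opt}(\mathcal A)\le a/2+4^{-n}\le a$. The other lists are used only in the analysis.

Let $\mathcal C_j$ contain the outputs of list $j$ on all samples $S_\sigma$. Each is specified by a map and the values of $\sigma$ on the coordinates that the map reads. Given the lists, $\mathcal C_j\cup\mathcal C_{j+1}$ therefore satisfies the hypothesis of Lemma 9 with $K_j=Ck/\Delta_j^s$. Here $K_j\ge\log n$ and $K_j/n\le C2^{-sj}\kappa$.

Except with probability $(J+1)(2^{-n}+1/n)\le Cr$, every list succeeds on every $S_\sigma$, and all these applications of Lemma 9 hold. We work on this event.

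Put $\tau_j=1/(4(j+1)^2)$ and $\rho_j=\sum_{l<j}\tau_l\le1/2$. Let $F_j$ consist of the members of $\mathcal C_j$ that are $(\Delta_j,w)$-optimal on some $S_\sigma$ for some $w$ with $\|w-\mathbf 1\|_\infty\le\rho_j$. Then $\hat\Theta^n\subset F_0$.

Take $j<J$ and $h\in F_j$, with witnesses $\sigma$ and $w$. For every $u\in[-1,1]^n$, list $j+1$ supplies a parameter that is $(\Delta_{j+1},w+\tau_ju)$-optimal on $S_\sigma$. This parameter lies in $F_{j+1}$. Lemma 8 thus gives $\bar h\in\mathrm{conv}\,F_{j+1}$ such that the residual $f_h=h-\bar h$ satisfies
$$
\frac1n\sum_i|f_h(Z_i^{\sigma_i})|\le\frac{3\Delta_j}{\tau_j}.
$$
Lemma 9 bounds the mean square of $f_h$ on $S_+$. Choosing one residual for each $h$ gives at most $e^{K_j}$ residuals. Taking a convex hull does not change Rademacher complexity, so Massart's lemma yields
$$
\mathrm{Rad}(F_j,S_+)\le\mathrm{Rad}(F_{j+1},S_+)+C2^{-sj/2}\sqrt\kappa\,\Big(2^j(j+1)^2a+\kappa\log(2+1/\kappa)\Big)^{1/4}.
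$$
Since $s\ge1$, the series $\sum_j2^{-sj/2+j/4}\sqrt{j+1}$ is bounded by a constant. Finally, $\Delta_J>1/2$ gives $\mathrm{Rad}(F_J,S_+)\le Cr$. This term and the failure probability are both absorbed, because $r=\sqrt\kappa\,a^{s/2}\le\sqrt\kappa\,a^{1/4}$. ∎

### 4.3 The best certificate

**Corollary 10.** *If $C\log n\le k\le cn$ and $r=\sqrt{k/n}$, then*
$$
\sup_{\mathcal P_2(k)}\mathrm{cert}_n=\Theta(r^{4/7}),\qquad
\sup_{\mathcal P_1(k)}\mathrm{cert}_n=\Theta(r^{4/5}).
$$
*The same holds when the suprema are restricted to problems satisfying part 1 of Theorem 2.*

*Proof.* Take $a=r^{4/(2s+3)}$, so that $\kappa=a^{3/2}$ and $\sqrt\kappa\,a^{1/4}=a$. Theorem 6 gives $\mathrm{cert}_n\le Ca$. On the problem of Theorem 2, every algorithm has either $\mathrm{opt}>a$ or $\mathrm{arc}\ge ca$. ∎

**Remark 11.** The bound of Foster et al. (2019) uses the larger set $\bar\Theta^n$ of outputs on all size-$n$ subsamples of $(S_-,S_+)$. Sachs et al. leave open how much their refinement gains. Appendix A shows that the lower bound in Theorem 2 becomes $c\sqrt\kappa$ for $\bar\Theta^n$. Taking $s=2$ and $a=\sqrt r$ gives a problem on which $\bar\Theta^n$ certifies no better than $c\,r^{1/2}$ for any algorithm, while ARC certifies $Cr^{4/7}$.

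**Remark 12.** The case $s=1$ of Lemma 7 tolerates $\delta\le e^{-\sqrt{km}}/(4m)$. Indeed, the dummy run then succeeds with probability at least $e^{-\sqrt{km}}/2-m\delta\ge e^{-\sqrt{km}}/4$. The exponent therefore changes from $4/5$ to $4/7$ between this value of $\delta$ and $e^{-c\sqrt{km}}$.

## 5 Conclusion and Future Work

ARC can be of constant order for every optimal algorithm on a problem that mutual information and privacy handle at rate $\sqrt{\log(n)/n}$. The cause is the union over all $\sigma$, which charges an algorithm for being correct under distributions other than the true one. Learnability under those same distributions limits the cost, and Corollary 10 determines it up to constants.

Our bounds differ by a factor of at most $C\log^{1/4}(2+1/\kappa)$ when $a<\kappa\log(2+1/\kappa)$. The hard problem is finite, depends on $n$, $k$ and $a$, and requires $k\ge C\log n$. It remains to decide whether the logarithmic factor is necessary, and how large the separation can be when the mutual information is bounded by a constant.

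## A Proofs from Section 3

Write $\mathrm{dist}(Q,Q')$ for the $\ell_1$ distance between the $(x,y)$-marginals of two distributions. The defect is $2$-Lipschitz in this distance. For the empirical distribution $\hat Q$ of $m$ draws from $\mathcal D$, Cauchy–Schwarz gives
$$
\mathbb E\,\mathrm{dist}(\hat Q,\mathcal D)\le\sqrt{2M/m}.\tag{4}
$$
We abbreviate $\hat G=G_{\hat Q}$ and $\hat\varphi=\varphi_{\hat Q}$.

**Proof of Proposition 4.** We use the exponential mechanism (McSherry and Talwar, 2007). For $s=2$ we truncate it to a short list, in the spirit of Chaudhuri et al. (2014).

Let $\lambda=\sqrt{dm}$, let $\Lambda$ be a large universal constant, and put $\mathcal L(S)=\{\theta:\hat\varphi(\theta)\le1/20\}$. The learner draws $\theta$ with probability proportional to $\exp(\lambda(\hat G(\theta)-\hat\varphi(\theta)))$ from:

- $\mathcal T$, if $m<\Lambda M$;
- $\mathcal L(S)$, if $m\ge\Lambda M$ and $s=2$;
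- $\Theta$, if $m\ge\Lambda M$ and $s=1$.

Replacing one example changes each of $\hat G$ and $\hat\varphi$ by at most $4/m$. On a fixed candidate set, the mechanism is therefore $(\varepsilon,0)$-private with $\varepsilon=16\lambda/m$. On a set of $N$ candidates, its expected score $\hat G-\hat\varphi$ is within $(\log N)/\lambda$ of the maximum. By (1), the excess risk bound will follow from the bounds on entropy and optimization error.

Suppose first that $m<\Lambda M$. The entropy is at most $\log|\mathcal T|\le Cd$. Every codeword has gain at most $\alpha$, and some test has nonnegative gain. Omitting the codewords thus costs at most $\alpha\le C\sqrt{d/m}$. This settles the case.

Now let $m\ge\Lambda M$. A codeword with $\hat\varphi\ge1/40$ has score at most $\alpha-1/40\le-1/80$. Some test has nonnegative score, so such a codeword is chosen with probability at most $e^{-\lambda/80}$. For $s=1$ we have $K\le\lambda/\sqrt\Lambda$, and hence
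$$
\Pr(\hat\theta\notin\mathcal L(S)\mid S)\le|V|e^{-\lambda/80}\le e^{-\lambda/160}.\tag{5}
$$

*Privacy.* Only $s=2$ needs an argument. Let $S,S'$ be neighboring samples with output laws $P,P'$, and let $I=\mathcal L(S)\cap\mathcal L(S')$. By Lemma 3(c), $\mathcal L(S)\setminus I$ has at most $128$ elements. Each has defect at least $1/20-4/m\ge1/40$ on $S$. Hence $P(I)\ge1-\beta$ with $\beta=128e^{-\lambda/80}$, and likewise for $P'$. The laws conditioned on $I$ are within a factor $e^\varepsilon$, so
$$
P(E)\le(1-\beta)P(E\mid I)+2\beta\le e^\varepsilon P'(E)+2\beta.
$$
For large $\Lambda$ we have $2\beta\le e^{-\lambda/160}$.

*Optimization error.* By Lemma 3(b), the maximum score on $\mathcal L(S)$ equals $\max_\Theta\hat G$. By Lemma 3(c), $\log|\mathcal L(S)|\le Cd$. Gain is at least score, so the optimization error is at most $Cd/\lambda+e^{-\lambda/160}\le C\sqrt{d/m}$.

*Entropy.* By (4) and McDiarmid's inequality, $\mathrm{dist}(\hat Q,\mathcal D)\le1/40$ except with probability $e^{-cm}$. On this event, $\mathcal L(S)$ lies in the fixed set $\{\theta:\varphi_{\mathcal D}(\theta)\le1/10\}$, which has at most $|\mathcal T|+128$ elements. If $\eta$ is the probability that the output lies outside this set, then
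$$
H(\hat\theta)\le\log2+\log(|\mathcal T|+128)+\eta(K+1).
$$
For $s=2$, we have $\eta\le e^{-cm}$ and $K\le m$. For $s=1$, (5) adds $e^{-\lambda/160}$ to $\eta$, and $K\le\min\{m,\lambda\}$. In both cases $H(\hat\theta)\le Cd$. ∎

**Proof of Proposition 5.** Define $p$ by $p^2=\max\{\alpha,K/n\}/10$, so that $p^2\le1/800$. Under $\mathcal D$, let $x$ and $y$ be uniform and let each $b_v$ be Bernoulli$(p)$, all independently.

*Imitating other distributions.* For each $v\in V$, define $\sigma(v)$ row by row. Choose the entry with smaller $b_v$. In case of a tie, choose the entry with larger $yv_x$. If this is also tied, choose $Z_i^+$.

If $\alpha\ge K/n$, let $E_v$ be the sure event. Otherwise let $E_v$ be the event that no row has $b_v=1$ in both entries. Given $E_v$, the rows remain i.i.d., so $S_{\sigma(v)}\sim\mathcal D_v^n$ for some distribution $\mathcal D_v$.

The selection and the conditioning depend only on the values $(yv_x,b_v)$, which are independent of $x$. Under $\mathcal D_v$, therefore, $x$ is uniform and independent of $yv_x$. The two penalty bits in a row tie with conditional probability at least $(1-p)^2$. The selected $yv_x$ has mean $1/2$ when they tie, and mean zero otherwise. Thus
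$$
0.45\le\mathbb E_{\mathcal D_v}[yv_x]\le0.5,\qquad \mathbb E_{\mathcal D_v}b_v\le\alpha/10.
$$
It follows that $v$ has gain at least $\alpha/10$ under $\mathcal D_v$. Every test has gain zero. Every other codeword $v'$ has negative gain, since $|\mathbb E_{\mathcal D_v}[yv'_x]|\le1/256$.

*Accuracy forces the output $v$.* Run $\mathcal A$ on $\mathcal D_v^n$. The preceding paragraph gives $\frac\alpha{10}\Pr(\hat\theta\ne v)\le4\,\mathrm{exc}(\mathcal A)$. Also, on the event $\hat\theta\ne v$,
$$
\frac\alpha{10}\le\big(\max_\Theta\hat G-\hat G(\hat\theta)\big)+|\hat G(v)-G_{\mathcal D_v}(v)|+\max_t\hat G(t)+\alpha\,\mathrm{dist}(\hat Q,\mathcal D_v).
$$
All four terms are nonnegative. By Hoeffding's maximal inequality and (4), the last three have total expectation at most $C\sqrt{d/n}=80C\alpha\sqrt{M/n}$. The first has expectation at most $4\,\mathrm{opt}(\mathcal A)$. For large $C_0$, either accuracy assumption therefore implies
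$$
\Pr\big(\mathcal A(S_{\sigma(v)},\xi)\ne v\mid E_v\big)\le1/16.\tag{6}
$$

*Many codewords are outputs.* The events $E_v$ are independent, and
$$
\mu:=\sum_v\Pr(E_v)\ge e^K\Big(1-\frac K{10n}\Big)^n\ge e^{K/2}.
$$
By Chebyshev's inequality, at least $3\mu/4$ of them occur, except with probability $16/\mu$. By (6) and Markov's inequality, with probability at least $3/4$ there are at most $\mu/4$ codewords $v$ for which $E_v$ occurs but $\mathcal A(S_{\sigma(v)},\xi)\ne v$. When both statements hold, $|\hat\Theta^n\cap V|\ge\mu/2$.

*All codewords are separated.* For $v\ne v'$, the number of examples in $S_+$ with $b_v\ne b_{v'}$ is binomial with mean at least $pn$. It is at least $pn/2$, except with probability $e^{-pn/8}$. For large $C_0$ we have $pn\ge\sqrt{Kn/10}\ge32K$. The bound therefore holds for all pairs simultaneously, except with probability $4e^{-2K}$. On each such example the losses differ by at least $(1-2\alpha)/4\ge1/5$.

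With probability at least $1/2$, then, $\hat\Theta^n$ contains at least $e^{K/4}$ parameters whose loss vectors on $S_+$ are pairwise at distance at least $\sqrt{pn/50}$. By (3),
$$
\mathbb E\,\mathrm{Rad}(\hat\Theta^n,S_+)\ge\frac cn\min\{\sqrt{pnK},\,pn\}= c\sqrt{pK/n}.
$$
Substituting the value of $p$ completes the proof. ∎

**Proof of the claim in Remark 11.** Use the distribution $\mathcal D$ above with $p=1/10$. Define $\mathcal D_v$ by setting $b_v=0$ and $\Pr(y=v_x\mid x)=3/4$, leaving the other coordinates unchanged. Its density with respect to $\mathcal D$ is at most $5/3$.

Rejection sampling accepts each of the $2n$ examples with probability $3/5$. At least $n$ are accepted except with probability $e^{-cn}$, and given this event the first $n$ have law $\mathcal D_v^n$. The argument for (6) gives $\Pr(v\notin\bar\Theta^n)\le1/16+e^{-cn}\le1/8$. Hence $\bar\Theta^n$ contains half of $V$ with probability at least $3/4$. The separation argument and (3) now give $\mathbb E\,\mathrm{Rad}(\bar\Theta^n,S_+)\ge c\sqrt{K/n}$. ∎

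## B Proofs from Section 4

**Proof of Lemma 9.** We may assume $K\le n$, since otherwise the bound is trivial. We sparsify convex combinations by sampling, as in the margin analysis of Schapire et al. (1998).

Fix $\gamma\in\{1/2,1/4,\dots\}$ and let $T=\lceil32\gamma^{-2}\log(4n/K)\rceil$. Consider an average $\tilde f$ of $T$ differences $h_l-h_{l'}$, with the indices fixed. Let $N_1$ count the rows with $|\tilde f(Z_i^+)|>\gamma/2$. Let $N_2$ count the rows in which this inequality holds at both entries.

Condition on the at most $2TK$ rows that determine $\tilde f$, and put $\pi=\mathcal D\{z:|\tilde f(z)|>\gamma/2\}$. The remaining $n'$ rows contribute $\mathrm{Bin}(n',\pi)$ to $N_1$ and $\mathrm{Bin}(n',\pi^2)$ to $N_2$. By Chernoff's bounds, except with probability $2e^{-3TK}$,
$$
N_1\le2n'\pi+CTK,\qquad n'\pi^2\le2N_2+CTK.
$$
Together with $N_1\le n$, these imply
$$
N_1\le C\sqrt{n(N_2+TK)}.\tag{7}
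$$
There are at most $e^{2TK}$ choices of indices. Thus (7) holds for all choices and all $\gamma$, except with probability $\sum_\gamma2e^{-TK}\le e^{-K}$.

Fix samples for which this holds, and take any $f$ in the convex hull. Put
$$
A=\frac1n\sum_i\min\{|f(Z_i^-)|,|f(Z_i^+)|\}.
$$
For each $\gamma$, form $\tilde f$ by drawing $T$ differences independently according to the coefficients of $f$. Call a row *bad* if $|\tilde f-f|>\gamma/4$ at either entry. By Hoeffding's inequality, each row is bad with probability at most $4e^{-T\gamma^2/32}\le K/n$. We may therefore fix an $\tilde f$ with at most $K$ bad rows.

Any other row counted by $N_2$ has $|f|>\gamma/4$ at both entries, so $N_2\le K+4nA/\gamma$. Any row with $|f(Z_i^+)|>\gamma$ is either bad or counted by $N_1$. By (7),
$$
\frac1n\#\{i:|f(Z_i^+)|>\gamma\}\le\frac C\gamma\sqrt{A+\frac Kn\log\frac{4n}K}.
$$
Finally, $|f|\le1$ gives $f^2\le\sum_\gamma4\gamma^2\,\mathbf 1[|f|>\gamma]$. Summing the last display with these weights proves the lemma. ∎
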